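\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\title{The Price of Sub-loops: Tight Bounds for Reducing\\ Federated Bilevel Learning to Single-level Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
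\noindent
Many methods for federated bilevel optimization (FBO) are assembled from sub-loops, each of which solves a single-level federated problem. We determine how many sub-loops are needed. The server is given an ideal solver that globally minimizes any average of client losses, convex or not, to inverse-polynomial accuracy. One call then solves a single-level problem. For a large population of clients, we prove that a bilevel problem takes $\widetilde\Theta(\epsilon^{-5/8})$ calls to reach squared hypergradient norm $\epsilon$ under the smoothness assumptions of SimFBO, and $\widetilde\Theta(\epsilon^{-3/4})$ calls under the standard ones. Smooth nonconvex--strongly-concave minimax problems take $\widetilde\Theta(\epsilon^{-1})$ calls, so there a global solver saves at most a logarithmic factor over gradient steps. In particular, every single-level reformulation whose size and accuracy do not depend on the number of clients must be solved to exponentially small error. The lower bounds allow randomization, unlimited local computation and arbitrary messages from sampled clients. The upper bounds come from a black-box reduction that needs only a local solver.
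\end{abstract}

\section{Introduction}
Federated bilevel optimization models hyperparameter tuning, meta-learning and representation learning on data that stay with $n$ clients. It is the problem
\begin{align}\label{eq:intro}
&\min_{x\in\R^p}\ \Phi(x)=F\big(x,y^*(x)\big), &&F:=\frac1n\sum_{i=1}^n f_i,\nonumber\\
&\ \ \mbox{s.t.}\ \ y^*(x)=\argmin_{y\in\R^q}G(x,y), &&G:=\frac1n\sum_{i=1}^n g_i,
\end{align}
where client $i$ holds $f_i$ and $g_i$. Single-level federated learning has good tools for local updates, client sampling and unequal computing power~\cite{scaffold,fednova}, and one would like to reuse them. Early FBO methods~\cite{fednest,fedmbo,aggitd} do so by running sub-loops inside every outer iteration. Yang, Xiao and Ji~\cite{simfbo} identified these sub-loops as a main source of cost and complication. Their method SimFBO removes them by moving three variables at once. Its update is not a gradient step on one objective, however, so client sampling and the normalization of~\cite{fednova} each had to be analyzed again. This leaves three questions.
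\begin{itemize}
\item Can one have both no outer loop and an off-the-shelf solver? That is, can \eqref{eq:intro} be rewritten as \emph{one} single-level federated problem, perhaps with many auxiliary variables?
\item If not, how many single-level problems must be solved in sequence? Known lower bounds restrict how each function is accessed, and do not apply once a whole federated problem can be solved in one step.
\item Can a sub-loop accomplish more than one gradient or Newton step on $\Phi$?
\end{itemize}

\subsection{Our Contributions}
We answer these questions, up to logarithmic factors, in the cross-device regime where $n$ is large. Table~\ref{tb:main} summarizes the results.

\medskip\noindent
{\bf A lower bound against ideal sub-loops.} Even if every sub-loop returns a near-global minimizer of a single-level problem of the server's choice, FBO takes $\widetilde\Omega(\epsilon^{-1/2-1/(4k)})$ steps. Here $k=1$ is standard smoothness and $k=2$ is the smoothness assumed in~\cite{simfbo}. For smooth minimax problems the bound is $\widetilde\Omega(\epsilon^{-1})$. The instances have constant condition number, polynomial dimension and polynomially many clients. A single-level problem takes one step in the same model, so the whole cost is due to nesting.

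\medskip\noindent
{\bf No efficient single-level reformulation.} The bound is a trade-off between the number of sub-loops and their accuracy. With one sub-loop and $k=2$, accuracy $\exp(-\widetilde\Theta(\epsilon^{-5/8}))$ is necessary and sufficient. No number of shared auxiliary variables avoids this.

\medskip\noindent
{\bf An optimal black-box reduction.} Our method LiftFBO solves \eqref{eq:intro} with $\cO(\epsilon^{-1/2-1/(4k)})$ sub-loops. For $k=2$ this is fewer than the $\epsilon^{-3/4}$ outer iterations of cubic Newton methods. Each sub-loop is either strongly convex or asks only for local progress on smooth client losses.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
\hline\hline
{\bf Method} & Minimax & Bilevel, $k=1$ & Bilevel, $k=2$\\ \hline\hline
(Hyper)gradient descent, e.g.~\cite{ji21} & $\cO(\epsilon^{-1})$ & $\cO(\epsilon^{-1})$ & $\cO(\epsilon^{-1})$\\ \hline
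SimFBO, full participation~\cite{simfbo} & -- & -- & $\cO(\epsilon^{-1})$\\ \hline
Accelerated hypergradient descent~\cite{accel} & -- & -- & $\widetilde\cO(\epsilon^{-7/8})$\\ \hline
Cubic Newton~\cite{cubic} & -- & -- & $\widetilde\cO(\epsilon^{-3/4})$\\ \hline
LiftFBO (Theorem~\ref{th:upper}) & -- & $\cO(\epsilon^{-3/4})$ & $\cO(\epsilon^{-5/8})$\\ \hline
Lower bound (Theorem~\ref{th:lower}) & $\widetilde\Omega(\epsilon^{-1})$ & $\widetilde\Omega(\epsilon^{-3/4})$ & $\widetilde\Omega(\epsilon^{-5/8})$\\ \hline
\end{tabular}
\caption{Outer steps to reach $\|\nabla\Phi\|^2\le\epsilon$, where a whole sub-loop counts as one step. The methods of~\cite{ji21,accel,cubic} were stated for one machine, and we list their outer iterations.}
\label{tb:main}
\end{table}

\section{LiftFBO: A Black-box Framework}
\subsection{Preliminary: Rounds and Sub-loops}
We first say what it means to use single-level federated learning as a black box.

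\begin{definition}\label{def:method}
Let $m,D\ge1$, $P\ge0$ and $\delta\in(0,1]$. An $(m,P,D,\delta)$-method performs at most $m$ steps and then outputs a point computed from the history. It chooses each step to be of one of two kinds.
\begin{itemize}
\item \emph{Round.} A fresh set of $P$ clients is sampled uniformly without replacement. Each sends the server a $D$-bit message computed from its own functions.
\item \emph{Sub-loop.} The server announces a rule by which each client $i$ turns its own functions into a loss $h_i:\{0,1\}^D\to[0,1]$. A solver returns some $z$ with
\[
H(z)\le\min_{z'}H(z')+\delta,\qquad H:=\frac1n\sum_{i=1}^n h_i .
\]
\end{itemize}
All rules may depend on the history, the client index and a random seed. Clients know their functions exactly, and computation is unlimited. The solver may choose among the valid answers using the instance, the rule and the step number.
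\end{definition}

Lipschitz losses on a Euclidean ball fit this definition after rescaling and restriction to a grid. Thus one sub-loop can solve the lower-level problem, solve the linear system for the hypergradient, or average a vector over all clients through a quadratic loss. It can also solve a nonconvex problem globally. For smooth losses a near-minimizer is nearly stationary, so our lower bounds also cover solvers that promise only stationarity.

\subsection{A Client-separable Surrogate}
The function $\Phi$ is not an average of client losses, but the Lagrangian
\[
\cL(x,y,v):=F(x,y)-\langle v,\nabla_yG(x,y)\rangle
\]
is. Let $v^*(x):=[\nabla^2_{yy}G]^{-1}\nabla_yF$, evaluated at $(x,y^*(x))$. At $(x,y^*(x),v^*(x))$ we have
\begin{equation}\label{eq:kkt}
\cL=\Phi,\qquad \nabla_x\cL=\nabla\Phi,\qquad \nabla_y\cL=0,\qquad \nabla_v\cL=0 .
\end{equation}
SimFBO tracks the vectors $y^*(x)$ and $v^*(x)$. We instead broadcast polynomial models $\hat y(\cdot)$ and $\hat v(\cdot)$ of the two maps, and give client $i$ the ordinary loss
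\begin{equation}\label{eq:surrogate}
h_i(x):=f_i\big(x,\hat y(x)\big)-\big\langle\hat v(x),\nabla_yg_i\big(x,\hat y(x)\big)\big\rangle .
\end{equation}
By \eqref{eq:kkt}, the average $H$ of these losses differs from $\Phi$ only by products of two model errors. It therefore stays accurate on a large ball.

\subsection{Server-side Updates}
Algorithm~\ref{alg:main} alternates between building the models and minimizing the surrogate. For the smoothness order $k$ of Assumption~\ref{as:smooth} below, let $J_i(x,y)$ list the tensors $\nabla^jf_i$ for $1\le j\le k$ and $\nabla^jg_i$ for $2\le j\le k+1$. Let $J$ be the average of the $J_i$. The third sub-loop has to return a point $x^+$ with $\|x^+-\bar x\|\le s$ and
\begin{equation}\label{eq:progress}
\|\nabla H(x^+)\|\le\sqrt\epsilon/2\qquad\text{or}\qquad H(x^+)\le H(\bar x)-\Delta',\quad \Delta':=s\sqrt\epsilon/128 .
\end{equation}

\begin{algorithm}[t]
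\caption{LiftFBO}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\bar x=0$, $\bar y=0$, radius $s=c\,\epsilon^{1/(4k)}$
\LOOP
\STATE \emph{Sub-loop 1:} minimize $G(\bar x,\cdot)$ near $\bar y$ to get a new $\bar y$ with $\|\bar y-y^*(\bar x)\|\le s^{2k}$
\STATE \emph{Sub-loop 2:} minimize $\frac1n\sum_i\|z-J_i(\bar x,\bar y)\|_F^2$ to estimate $J(\bar x,\bar y)$ within $s^{2k}$
\STATE From these estimate $\nabla\Phi(\bar x)$, and return $\bar x$ if the estimate has norm at most $3\sqrt\epsilon/4$
\STATE Estimate the Taylor polynomials at $\bar x$: $\hat y$ of degree $k$ for $y^*$, and $\hat v$ of degree $k-1$ for $v^*$
\STATE \emph{Sub-loop 3:} find $x^+$ satisfying \eqref{eq:progress} for the losses \eqref{eq:surrogate}, and set $\bar x\leftarrow x^+$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Main Result}
\subsection{Assumptions and Definitions}
\begin{assumption}\label{as:sc}
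Every $g_i(x,\cdot)$ is $\mu$-strongly convex.
\end{assumption}
\begin{assumption}\label{as:smooth}
For an integer $k\ge1$, the maps $\nabla^jf_i$ with $0\le j\le k$ and $\nabla^jg_i$ with $1\le j\le k+1$ are $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:het}
We have $\|\nabla_yg_i(x,y^*(x))\|\le L$ for all $i$ and $x$. Also $\|y^*(0)\|\le L$ and $\Phi(0)-\inf\Phi\le\Delta$.
\end{assumption}

Let $\cB_k$ be the class of problems satisfying these assumptions. For $k=2$, Assumption~\ref{as:smooth} is Assumption~2 of~\cite{simfbo}. Our heterogeneity bound holds client by client, so it implies the mean-square bound in Assumption~4 of~\cite{simfbo}.

We also study the minimax class $\cM$. There $g_i=-f_i$, Assumptions~\ref{as:sc} and~\ref{as:het} hold, $\nabla f_i$ is $L$-Lipschitz, and $\|\nabla_xf_i\|\le L$. Put
\[
\alpha:=\frac12+\frac1{4k}\ \text{ for }\cB_k,\qquad \alpha:=1\ \text{ for }\cM,\qquad d:=p+q .
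\]
Throughout, $c$ and $C$ denote positive constants that depend only on $k,\mu,L,\Delta$, and $\epsilon$ is smaller than such a constant.

\begin{definition}
A point $x$ is $\epsilon$-stationary if $\|\nabla\Phi(x)\|^2\le\epsilon$. A method solves a class of problems if, for every instance and every solver, its output is $\epsilon$-stationary with probability at least $1/2$.
\end{definition}

\subsection{Convergence and Complexity Analysis}
The first proposition shows that models of degrees $k$ and $k-1$ give a surrogate that is accurate to order $2k$, although $\Phi$ need not have that many derivatives.

\begin{proposition}[Accuracy of the surrogate]\label{pp:surrogate}
Consider a problem in $\cB_k$ and $s\le1$. Suppose that the coefficients of $\hat y$ and $\hat v$ are within $\cO(s^{k+1})$ of those of the Taylor polynomials in Algorithm~\ref{alg:main}. Then on the ball $\|x-\bar x\|\le s$, each $h_i$ and $\nabla h_i$ is $C$-Lipschitz, and
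\[
|H-\Phi|\le Cs^{2k+1},\qquad \|\nabla H-\nabla\Phi\|\le Cs^{2k}.
\]
\end{proposition}

\begin{theorem}\label{th:upper}
For every $n$, each of the classes $\cB_k$ and $\cM$ is solved by $\cO(\epsilon^{-\alpha})$ sub-loops with $D,1/\delta\le(d/\epsilon)^C$, and no rounds. For $\cB_k$ the method is LiftFBO. More generally, for every $m\ge1$ the class is solved by $m$ sub-loops with
\[
D\le(d/\epsilon)^C,\qquad \log(1/\delta)\le C\big(1+\epsilon^{-\alpha}/m\big)\log(d/\epsilon).
\]
\end{theorem}

Any single-level method that achieves \eqref{eq:progress} can be used in LiftFBO, whatever its local optimizers or participation pattern. Suppose that it costs $\Delta'C_1+C_0$ in some resource, and that the two strongly convex sub-loops cost at most $C_0$. There are at most $2\Delta/\Delta'+2$ iterations, so the total is $\cO(\Delta C_1+\epsilon^{-\alpha}C_0)$. The term proportional to the gap is the single-level one, and only the start-up cost is paid repeatedly.

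\medskip\noindent
{\bf A hidden counter.} We turn to the lower bound. Take a rooted tree with levels $0,\dots,N$. Exactly $T$ levels are \emph{branching}, meaning that each node of the previous level has two children. At the other levels each node of the previous level has one child. Number the leaves $0,\dots,2^T-1$ from left to right. Given a leaf $t$, a node is \emph{finished} if all its leaves are smaller than $t$, \emph{current} if $t$ is one of them, and \emph{untouched} otherwise.

Each non-root node $u$ has an entry switch $\xi_u^{\rm in}\in\mathbb Z_M$ and an exit switch $\xi_u^{\rm out}\in\mathbb Z_2$, where $M$ is an absolute constant. A \emph{type} $\xi$ assigns a value to every switch and determines a pair $(f_\xi,g_\xi)$. Let $\cR_t$ consist of both switches of every finished node and the entry switch of every current node. These are the \emph{frozen} switches, and $\cR_t$ increases with $t$.

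Draw a uniform leaf $t$ and an independent uniform type $\zeta$. For a leaf $a$, let $\cD_a$ be the law of a type that equals $\zeta$ on $\cR_a$ and is uniform elsewhere. Split the clients into groups of size $2M$, indexed within each group by $\mathbb Z_M\times\mathbb Z_2$. Each group independently draws a type from $\cD_t$. Its member $(j,j')$ receives that type with $j$ added to all unfrozen entry switches and $j'$ added to all unfrozen exit switches. We call the result a \emph{population with counter $t$}. Each client has law $\cD_t$, and every unfrozen switch is exactly balanced.

\begin{proposition}[The counter is learned slowly]\label{pp:counter}
Suppose there are disjoint sets $\cS_0,\dots,\cS_{2^T-1}$ such that all $\epsilon$-stationary points of every population with counter $t$ lie in $\cS_t$. Let
\[
r:=\big\lceil\log_2\big(256m^2(1+PD)/\delta\big)\big\rceil .
\]
If $T\ge mr+4$ and $n\ge Cm^2(1+P)^2D/\delta^2$, then for every $(m,P,D,\delta)$-method there are a population and a solver for which it succeeds with probability at most $5/16$.
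\end{proposition}

The reason is that $(\cD_a)_a$ is a martingale, while the optimal value of a single-level problem is a bounded concave function of the client distribution. Its expectation therefore hardly moves on most short intervals of counters, and one answer is valid across such an interval.

A bilevel objective escapes this argument because it can multiply two population averages. The average of a random sign is zero before its switch freezes and $\pm1$ afterwards. Its square therefore records whether the switch is frozen. The difference of the entry and exit squares marks exactly the path to $t$, and we build a descent chain along that path.

\begin{proposition}[Stationary points reveal the counter]\label{pp:hard}
Let $\mu=1/2$, $L=2$ and $\Delta=1$. For each of $\cB_k$ and $\cM$ there are a tree with $T=\Theta(\epsilon^{-\alpha})$ and functions $(f_\xi,g_\xi)$ in dimension $d=\cO(T^2)$ such that every population belongs to the class, and sets $\cS_t$ as in Proposition~\ref{pp:counter} exist.
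\end{proposition}

\begin{theorem}\label{th:lower}
Let $\mu=1/2$, $L=2$ and $\Delta=1$, and consider $\cB_k$ or $\cM$. There are dimensions $p,q$ with $d=\cO(\epsilon^{-2\alpha})$ and an absolute constant $M$ with the following property. If an $(m,P,D,\delta)$-method solves the class in these dimensions, for some number of clients $n\ge Cm^2(1+P)^2D/\delta^2$ divisible by $2M$, then
\[
m\,\log\frac{2m(1+PD)}{\delta}\ \ge\ c\,\epsilon^{-\alpha}.
\]
\end{theorem}

\begin{corollary}\label{co:main}
For these classes, consider methods whose parameters do not depend on $n$.
\begin{enumerate}
\item[(i)] If $P,D,1/\delta\le(d/\epsilon)^K$ for a fixed, sufficiently large $K$, then the optimal worst-case number of steps lies between $\Omega(\epsilon^{-\alpha}/\log(1/\epsilon))$ and $\cO(\epsilon^{-\alpha})$.
\item[(ii)] A reformulation as one single-level problem needs $\log(1/\delta)=\Omega(\epsilon^{-\alpha})$, whatever $D$ is. Conversely, $\log(1/\delta)=\cO(\epsilon^{-\alpha}\log(d/\epsilon))$ suffices.
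\end{enumerate}
\end{corollary}

First, part (ii) shows that a method without sub-loops, such as SimFBO, cannot be replaced by an efficient reformulation handed to an arbitrary single-level solver. Second, Theorem~\ref{th:lower} applies to methods that use only rounds. For $\cM$ it gives $\widetilde\Omega(\epsilon^{-1})$ rounds for all protocols with sampled clients, without a span or oracle assumption.

Third, some condition on $n$ is necessary. Take a deterministic protocol with full participation, such as hypergradient descent with rounded messages. Let $z$ range over its transcripts. Put $h_i(z)=0$ if every message of client $i$ in $z$ is the one it would send, and $h_i(z)=1$ otherwise. If $\delta<1/n$, the only valid answer is the true transcript. So one sub-loop suffices when both $D$ and $1/\delta$ may grow linearly with $n$.

\section{Related Work}
{\bf Federated bilevel and minimax learning.} FedNest~\cite{fednest}, FedMBO~\cite{fedmbo} and AggITD~\cite{aggitd} use sub-loops. SimFBO~\cite{simfbo} avoids them, and carries the treatment of unequal local computation in~\cite{fednova,sharma} over to bilevel problems. Penalty reformulations~\cite{kwon} contain the optimal value of the lower level. They lead to minimax problems rather than to averages of client losses, in agreement with Corollary~\ref{co:main}.

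\medskip\noindent
{\bf Complexity of nested optimization.} Acceleration~\cite{accel} and second-order steps~\cite{cubic,bi} reduce the number of outer iterations. Reusing derivative information over many steps is the idea of lazy Hessian methods~\cite{doikov,cubic}. The cancellation in Proposition~\ref{pp:surrogate} is the classical adjoint error correction~\cite{pierce}. Lower bounds are known for derivative oracles in bilevel~\cite{chen,pan} and minimax optimization~\cite{li21,zhang21}, and for proximal oracles of individual summands~\cite{peng}. None of these models allows global minimization over the population. Our descent chain is in the tradition of Carmon et al.~\cite{carmon}, but the way it is hidden is different.

\medskip\noindent
{\bf What loss minimization can compute.} Definition~\ref{def:method} strengthens the statistical query model~\cite{kearns} by allowing minimization over exponentially many queries. Property elicitation~\cite{lambert,frongillo,multi} asks which statistics minimize an expected loss. It shows, for example, that the variance does not, although one auxiliary variable repairs this. Our obstruction is quantitative, and survives auxiliary variables and adaptive calls. Bounding the total change of a convex function along a martingale is a known device, used in~\cite{cepedello} for differences of convex functions and in~\cite{aaronson} for agreement protocols. Merging sub-loops by geometric weights follows an idea used in rational proofs~\cite{azar}.

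\section{Conclusion}
We determined, up to logarithms, how many single-level federated problems are needed to solve a bilevel or minimax problem over a large population, and how this number trades against accuracy. The results count outer steps rather than transmitted bits, and do not track the condition number. LiftFBO averages tensors with $\cO(d^{k+1})$ entries once per iteration. The optimal exponent for $\cB_k$ when every sub-loop has only $\cO(d)$ variables remains open.

\begin{thebibliography}{99}\small
\bibitem{aaronson} S.~Aaronson. The complexity of agreement. In \emph{STOC}, 2005.
\bibitem{azar} P.~D. Azar and S.~Micali. Rational proofs. In \emph{STOC}, 2012.
\bibitem{bi} J.~Bi, J.~Li, M.~Hong, and S.~Zhang. On second-order methods for bilevel optimization. arXiv:2606.20534, 2026.
\bibitem{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 2020.
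\bibitem{multi} S.~Casalaina-Martin, R.~Frongillo, T.~Morgan, and B.~Waggoner. Multi-observation elicitation. In \emph{COLT}, 2017.
\bibitem{cepedello} M.~Cepedello Boiso. Approximation of Lipschitz functions by $\Delta$-convex functions in Banach spaces. \emph{Israel Journal of Mathematics}, 1998.
\bibitem{chen} L.~Chen, K.~Ji, and J.~Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, version of August 2026.
\bibitem{doikov} N.~Doikov, E.~M. Chayti, and M.~Jaggi. Second-order optimization with lazy Hessians. In \emph{ICML}, 2023.
\bibitem{frongillo} R.~Frongillo and I.~A. Kash. Elicitation complexity of statistical properties. \emph{Biometrika}, 2021.
\bibitem{fedmbo} M.~Huang, D.~Zhang, and K.~Ji. Achieving linear speedup in non-IID federated bilevel learning. In \emph{ICML}, 2023.
\bibitem{ji21} K.~Ji, J.~Yang, and Y.~Liang. Bilevel optimization: Convergence analysis and enhanced design. In \emph{ICML}, 2021.
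\bibitem{scaffold} S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~Reddi, S.~Stich, and A.~T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In \emph{ICML}, 2020.
\bibitem{kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 1998.
\bibitem{kwon} J.~Kwon, D.~Kwon, S.~Wright, and R.~Nowak. A fully first-order method for stochastic bilevel optimization. In \emph{ICML}, 2023.
\bibitem{lambert} N.~Lambert, D.~Pennock, and Y.~Shoham. Eliciting properties of probability distributions. In \emph{EC}, 2008.
\bibitem{li21} H.~Li, Y.~Tian, J.~Zhang, and A.~Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. In \emph{NeurIPS}, 2021.
\bibitem{pan} L.~Pan and J.~Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.
\bibitem{peng} Y.~Peng, Z.~Tang, and W.~Jia. On the complexity of finite-sum nonconvex-strongly-concave minimax optimization with exact proximal oracles. arXiv:2611.04806, 2026.
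\bibitem{pierce} N.~A. Pierce and M.~B. Giles. Adjoint recovery of superconvergent functionals from PDE approximations. \emph{SIAM Review}, 2000.
\bibitem{sharma} P.~Sharma, R.~Panda, and G.~Joshi. Federated minimax optimization with client heterogeneity. \emph{TMLR}, 2023.
\bibitem{fednest} D.~A. Tarzanagh, M.~Li, C.~Thrampoulidis, and S.~Oymak. FedNest: Federated bilevel, minimax, and compositional optimization. In \emph{ICML}, 2022.
\bibitem{fednova} J.~Wang, Q.~Liu, H.~Liang, G.~Joshi, and H.~V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. In \emph{NeurIPS}, 2020.
\bibitem{aggitd} P.~Xiao and K.~Ji. Communication-efficient federated hypergradient computation via aggregated iterative differentiation. In \emph{ICML}, 2023.
\bibitem{accel} H.~Yang, L.~Luo, C.~J. Li, and M.~I. Jordan. Accelerating inexact hypergradient descent for bilevel optimization. arXiv:2307.00126, 2023.
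\bibitem{cubic} S.~Yang, C.~Liu, L.~Chen, and J.~C.~S. Lui. Second-order bilevel optimization with accelerated convergence rates. arXiv:2605.06431, 2026.
\bibitem{simfbo} Y.~Yang, P.~Xiao, and K.~Ji. SimFBO: Towards simple, flexible and communication-efficient federated bilevel learning. In \emph{NeurIPS}, 2023. arXiv:2305.19442.
\bibitem{zhang21} S.~Zhang, J.~Yang, C.~Guzm\'an, N.~Kiyavash, and N.~He. The complexity of nonconvex-strongly-concave minimax optimization. In \emph{UAI}, 2021.
\end{thebibliography}

\newpage
\appendix
\noindent{\huge\bf Supplementary material}

\section{Notations}
Norms of derivatives are operator norms. We use two elementary facts.

\smallskip\noindent
{\bf (F1)} There are $K$ unit vectors in dimension $\cO(\rho^{-2}\log K)$ whose pairwise inner products have absolute value at most $\rho$. Normalized random sign vectors work, by Hoeffding's inequality.

\smallskip\noindent
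{\bf (F2)} Let $\Psi=\sum_a\psi_a$, where each block of variables occurs in $\cO(1)$ summands and $\|\nabla^j\psi_a\|\le\kappa_a$. Then $\|\nabla^j\Psi\|\le C(\sum_a\kappa_a^2)^{1/2}$ if $j=1$, and $\|\nabla^j\Psi\|\le C\max_a\kappa_a$ if $j\ge2$. Indeed, the restrictions $w_a$ of a unit vector $w$ to the variables of $\psi_a$ satisfy $\sum_a\|w_a\|^2\le C$.

\smallskip
For $j=1,2,3$, let $\chi_j(x)\in[0,1]$ be a smooth nonincreasing function of $\|x\|$ with a smooth square root. We require $\chi_j=1$ for $\|x\|\le j/10$ and $\chi_j=0$ for $\|x\|\ge(j+1)/10$. Let $\eta:\R\to\R$ be smooth and compactly supported, with $\eta(\tau)=\tau$ on $[-1,1]$. Let $\nu\in(0,1/10]$ be an absolute constant, chosen in Appendix~\ref{ap:minimax}, and put $c_0:=\nu^{2/3}/24$. For a unit vector $e$ define
\begin{align*}
\pi(\tau)&:=\tfrac12\big(\tau+\sqrt{\tau^2+\nu^2}\big),& V(x)&:=\sqrt{2+\|x\|^2},\\
W_e(x)&:=\sqrt{2+\|x\|^2-2\pi(\langle e,x\rangle)},& \theta_e&:=V-W_e .
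\end{align*}
Descent on $V$ leads to $0$. Subtracting the \emph{link} $\theta_e$ redirects it to a neighborhood of $e$.

\section{Proofs of Preliminary Lemmas}
\begin{lemma}[Regularity]\label{lm:reg}
In $\cB_k$, the maps $\nabla^jy^*$ for $1\le j\le k$, $\nabla^jv^*$ for $0\le j\le k-1$, and $\nabla\Phi$ are bounded by $C$ and $C$-Lipschitz. Their values at $x$ can be computed from $J(x,y^*(x))$. An error $\rho\le c$ in $J$ changes the results by at most $C\rho$.
\end{lemma}
\begin{proof}
Start from $\nabla y^*=-[\nabla^2_{yy}G]^{-1}\nabla^2_{yx}G$, the definition of $v^*$, and $\nabla\Phi=\nabla_xF-\nabla^2_{xy}G\,v^*$. Differentiate the first two identities up to $k-1$ times. Each listed map is then a fixed finite sum of compositions of $[\nabla^2_{yy}G]^{-1}$ and blocks of the tensors in $J$. These tensors have norm at most $L$. Inversion is bounded and Lipschitz within distance $\mu/2$ of $\nabla^2_{yy}G$. So the expressions are bounded and locally Lipschitz in $J$, with uniform constants. Finally, $x\mapsto J(x,y^*(x))$ is $C$-Lipschitz.
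\end{proof}

\begin{lemma}[Merging]\label{lm:merge}
Any $j$ consecutive sub-loops with parameters $(D,\delta)$ can be replaced by one with parameters $(jD,(\delta/4)^j)$.
\end{lemma}
\begin{proof}
Let $h_i^{(a)}(z_a;z_{<a})\in[0,1]$ be the loss in the $a$th sub-loop after the answers $z_{<a}$. Extend the rule to invalid histories by clipping, and by zero where it is undefined. Use the loss $\frac12\sum_{a=1}^j(\delta/4)^{a-1}h_i^{(a)}(z_a;z_{<a})\in[0,1]$. Suppose that $z_a$ is not a valid answer after $z_{<a}$. Replacing it by an exact minimizer lowers the average loss by more than
\[
\frac12\Big(\frac\delta4\Big)^{a-1}\Big(\delta-\frac{\delta/4}{1-\delta/4}\Big)\ge\Big(\frac\delta4\Big)^j .
\]
So a valid answer to the merged sub-loop is a sequence of valid answers.
\end{proof}

\begin{lemma}[Links]\label{lm:link}
The following hold in every dimension.
\begin{enumerate}
\item[(i)] We have $0<\theta_e\le2$. For each $j\ge1$, the $j$th derivatives of $V$, $\theta_e$ and $\sqrt{\theta_e}$ are bounded in terms of $j$ and $\nu$ only.
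\item[(ii)] If $\|x-e\|>1/10$ and $\lambda\ge0$, then $\|\nabla W_e(x)-\lambda\nabla\chi_1(x-e)\|\ge c_0$.
\item[(iii)] Let $M\ge\nu^{-2}$, let $e_1,\dots,e_M$ be unit vectors with $|\langle e_j,e_{j'}\rangle|\le1/M$ for $j\ne j'$, and let $\lambda_j\in[0,1]$. Then $\frac1M\sum_j\theta_{e_j}\le4\nu$ and $\|\frac1M\sum_j\lambda_j\nabla\theta_{e_j}\|\le7\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\tau=\langle e,x\rangle$ and $W=W_e$. We have $0<\pi(\tau)\le|\tau|+\nu/2$ and $0<\pi'<1$. Hence $W^2\ge(\|x\|-1)^2+0.9$, and
\begin{equation}\label{eq:link}
\theta_e=\frac{2\pi(\tau)}{V+W},\qquad \nabla W=\frac{x-\pi'(\tau)e}{W},\qquad \nabla\theta_e=\frac{\pi'(\tau)e}{W}-\frac{\theta_e\,x}{VW}.
\end{equation}

(i) The first formula gives $0<\theta_e\le2$. Every derivative of $W^2$ of positive order is $\cO(1+\|x\|)$, and $W\ge c(1+\|x\|)$. By the chain rule, all derivatives of $W$ of positive order are bounded. The same holds for $V$. Since $2\pi(\tau)=\nu\exp(\operatorname{arsinh}(\tau/\nu))$, it also holds for $\log\theta_e$. Exponentiating and using $\theta_e\le2$ proves the claim.

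(ii) Note that $W\le\sqrt2+\|x\|$, that $\pi'(\tau)+\pi'(-\tau)=1$, and that for $a>0$
\[
\frac{\nu^2}{4(a^2+\nu^2)}\le\pi'(-a)\le\frac{\nu^2}{4a^2}.
\]
Suppose $\tau\ge1/4$. Then $1-\pi'(\tau)\le1/25$. With $\rho=\|x-e\|$, the component of $\nabla W$ along $x-e$ is at least $(\rho-1/25)/(5/2+\rho)\ge1/50\ge c_0$. The vector $-\lambda\nabla\chi_1(x-e)$ only increases this component.

Suppose $\tau<1/4$. Then $\nabla\chi_1(x-e)=0$. We claim that $\pi'(\tau)-\tau\ge\nu^{2/3}/8$. For $\tau\ge0$ use $\pi'\ge1/2$. For $\tau\le-\nu^{2/3}$ use $\pi'>0$. In between, use the displayed lower bound. So $b:=\|x-\pi'(\tau)e\|\ge\nu^{2/3}/8$, and $\|\nabla W\|\ge b/(5/2+b)\ge c_0$.

(iii) The Gram matrix of the $e_j$ has norm at most $2$. Hence $\frac1M\sum_j|\langle e_j,x\rangle|\le\sqrt2\nu\|x\|$, and $\|\frac1M\sum_ja_je_j\|\le\sqrt2\nu\max_j|a_j|$. The first claim follows from $\theta_e\le(2|\tau|+\nu)/V$. The last formula in \eqref{eq:link} then bounds the second quantity by $(\sqrt2+4)\nu/0.9\le7\nu$.
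\end{proof}

\section{Proof of Theorem~\ref{th:upper}}
\subsection{Accuracy of the Surrogate}
\begin{proof}[Proof of Proposition~\ref{pp:surrogate}]
Put $e_y=\hat y-y^*$ and $e_v=\hat v-v^*$. By Lemma~\ref{lm:reg} and Taylor's theorem, on the ball we have
\[
\|e_y\|\le Cs^{k+1},\quad \|\nabla e_y\|\le Cs^k,\quad \|e_v\|\le Cs^k,\quad \|\nabla e_v\|\le Cs^{k-1}.
\]
When $k=1$ the map $v^*$ is only Lipschitz. We then work at its points of differentiability. This suffices, because they are dense and $\nabla H-\nabla\Phi$ is continuous.

Define $\Lambda(x,w):=\cL(x,y^*(x)+w,v^*(x))-\Phi(x)$ and $b(x,w):=\nabla_yG(x,y^*(x)+w)$. Then
\begin{equation}\label{eq:split}
H(x)-\Phi(x)=\Lambda\big(x,e_y(x)\big)-\big\langle e_v(x),b\big(x,e_y(x)\big)\big\rangle .
\end{equation}
Since $b(x,0)\equiv0$, we have $\|b\|+\|\nabla_xb\|\le C\|w\|$ and $\|\nabla_wb\|\le C$. So the inner product in \eqref{eq:split} is $\cO(s^{2k+1})$, and its gradient is $\cO(s^{2k})$.

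By \eqref{eq:kkt}, $\Lambda(x,0)\equiv0$ and $\nabla_w\Lambda(x,0)\equiv0$. As $v^*$ is bounded, $\nabla_w\Lambda$ is $C$-Lipschitz in $w$. Thus $|\Lambda|\le C\|w\|^2$ and $\|\nabla_w\Lambda\|\le C\|w\|$. Next,
\[
\nabla_x\Lambda=\nabla_x\cL+(\nabla y^*)^\top\nabla_y\cL+(\nabla v^*)^\top\nabla_v\cL-\nabla\Phi
\]
vanishes at $w=0$ and is $C$-Lipschitz in $w$. For $k=1$ this gives $\|\nabla_x\Lambda(x,e_y)\|\le Cs^2$. For $k\ge2$, the $w$-derivative of $\nabla_x\Lambda$ is also $C$-Lipschitz in $w$. It vanishes at $w=0$, by differentiating $\nabla_w\Lambda(x,0)\equiv0$. So $\|\nabla_x\Lambda(x,e_y)\|\le C\|e_y\|^2$. In both cases the first term of \eqref{eq:split} is $\cO(s^{2k+2})$ and has gradient $\cO(s^{2k})$.

Finally, $\hat v$ and the first two derivatives of $\hat y$ and $\hat v$ are bounded on the ball. So is $\nabla_yg_i(x,\hat y(x))$, by Assumption~\ref{as:het}. The chain rule and Assumption~\ref{as:smooth} show that $\nabla h_i$ is bounded and Lipschitz.
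\end{proof}

\subsection{Descent in the Objective Function}
\begin{proof}[Proof of Theorem~\ref{th:upper}]
{\bf Number of iterations.} Consider $\cB_k$. The first two sub-loops give $y^*(\bar x)$ and $J(\bar x,y^*(\bar x))$ within $Cs^{2k}$. By Lemma~\ref{lm:reg}, they give $\nabla\Phi(\bar x)$ and the Taylor coefficients within $Cs^{2k}\le Cs^{k+1}$. So Proposition~\ref{pp:surrogate} applies. Choose the constant in $s=c\epsilon^{1/(4k)}$ so that all the bounds $Cs^{2k}$ are at most $\sqrt\epsilon/512$.

A returned point is then $\epsilon$-stationary. If the first alternative in \eqref{eq:progress} holds, the next iteration returns. If the second holds, $\Phi$ decreases by at least $\Delta'-2s\sqrt\epsilon/512=\Delta'/2$. There are therefore at most $2\Delta/\Delta'+2=\cO(\epsilon^{-\alpha})$ iterations.

\smallskip\noindent
{\bf Size of the sub-loops.} We show that error $c\epsilon$ in value suffices for each sub-loop. Note that $s^{4k}=\Theta(\epsilon)$ and $\sqrt\epsilon\le s$.

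In sub-loop 1, the minimizer lies within distance $C$ of the previous $\bar y$. On that ball the losses are $C$-Lipschitz by Assumption~\ref{as:het}, and strong convexity gives the required distance. In sub-loop 2, the $J_i$ lie in a Frobenius ball of radius $Cd^{(k+1)/2}$, and the excess loss is $\|z-J\|_F^2$.

In sub-loop 3, minimize $H(x)+\frac{\sqrt\epsilon}{16s}\|x-\bar x\|^2$ over the ball of radius $s$. If $\|x^+-\bar x\|\ge s/2$, comparison with $\bar x$ gives $H(x^+)\le H(\bar x)-2\Delta'+c\epsilon\le H(\bar x)-\Delta'$. Otherwise the regularizer has gradient norm at most $\sqrt\epsilon/16$ at $x^+$. If $\|\nabla H(x^+)\|>\sqrt\epsilon/2$, a gradient step of length $c'\sqrt\epsilon$, for a small constant $c'$, stays in the ball and gains at least $c'\epsilon/4$. This is impossible when $c<c'/4$. So \eqref{eq:progress} holds.

Restrict each ball to a net of mesh $(\epsilon/d)^C$. Subtract from each loss its value at the center, and map the losses into $[0,1]$ by a common affine map. This gives $D,1/\delta\le(d/\epsilon)^C$.

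\smallskip\noindent
{\bf The minimax class.} Here $y^*$ and $\nabla\Phi(x)=\nabla_xF(x,y^*(x))$ are $C$-Lipschitz. Use sub-loop 1, and then average $\nabla_xf_i(\bar x,\bar y)$ by a quadratic loss. With error $c\epsilon$ in value, these give $\nabla\Phi(\bar x)$ within $\sqrt\epsilon/8$. Stop if the estimate has norm at most $3\sqrt\epsilon/4$. Otherwise a step of length $c'\sqrt\epsilon$ against it lowers $\Phi$ by $\Omega(\epsilon)$. This takes $\cO(\epsilon^{-1})$ sub-loops.

\smallskip\noindent
{\bf General $m$.} Apply Lemma~\ref{lm:merge} to consecutive batches of $\lceil C\epsilon^{-\alpha}/m\rceil$ sub-loops.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}
\subsection{Hiding the Counter}
\begin{proof}[Proof of Proposition~\ref{pp:counter}]
Draw in advance the method's seed and a set of $P$ clients for each step. Except with probability $M(mP)^2/n\le1/16$, the $mP$ sampled clients lie in distinct groups. Fix a seed and samples with this property.

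Let $t_j$ be $t$ with all but its leading $jr$ bits set to zero. For a sub-loop with rule $h_i(z;\xi)$, put
\[
H^a(z):=\frac1n\sum_{i=1}^n\E_{\xi\sim\cD_a}h_i(z;\xi).
\]
If this sub-loop is step $j$, its \emph{proposed answer} $z_j$ is the lexicographically first minimizer of $H^{t_j}$. Our solver returns $z_j$ whenever it is valid, and an exact minimizer otherwise. For a round, let $\Pi_i^a$ be the law of the message of client $i$ when its type has law $\cD_a$.

We compare the real run with two others, both of which always use the proposed answers. In the \emph{intermediate run}, messages come from the actual clients. Their groups are fresh, so given $(t,\zeta)$ and the history, the messages have law $\bigotimes_i\Pi_i^t$. In the \emph{reference run}, the messages at step $j$ are drawn from $\bigotimes_i\Pi_i^{t_j}$ using independent auxiliary randomness.

\smallskip\noindent
{\bf One step of the reference run.} By induction, the history after step $j$ is a function of $\mathcal F_j$, which consists of $t_j$, the restriction $\zeta|_{\cR_{t_j}}$ and the auxiliary randomness used so far. Condition on $\mathcal F_{j-1}$. The rule of step $j$ is then fixed. The counter $t$ is uniform on an interval starting at $t_{j-1}$. This interval consists of $2^r$ equal subintervals, and $t_j$ is the first point of the one containing $t$. The coordinates of $\zeta$ outside $\cR_{t_{j-1}}$ are uniform and independent of $t$. For $t_{j-1}\le a\le b$ we therefore have
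\begin{equation}\label{eq:mart}
\E\big[\cD_b\,\big|\,\zeta|_{\cR_a}\big]=\cD_a .
\end{equation}
Also, for every nonincreasing function $\varphi$ with values in $[0,K]$, summing its drops over the subintervals gives
\begin{equation}\label{eq:drop}
\E[\varphi(t_j)-\varphi(t)]\le K2^{-r}.
\end{equation}

Suppose step $j$ is a sub-loop. Let $\varphi(a):=\E_\zeta\min_zH^a(z)\in[0,1]$. It is nonincreasing by \eqref{eq:mart} and Jensen's inequality. For fixed $t$, the answer $z_j$ depends only on $\zeta|_{\cR_{t_j}}$, so \eqref{eq:mart} gives $\E_\zeta H^t(z_j)=\varphi(t_j)$. By \eqref{eq:drop},
\begin{equation}\label{eq:regret}
\E\big[H^t(z_j)-\min_zH^t(z)\big]\le2^{-r}.
\end{equation}

Suppose step $j$ is a round. Let $\varphi(a)\in[0,D]$ be the expectation over $\zeta$ of the entropy of $\Pi_i^a$, in nats. By \eqref{eq:mart}, $\E_\zeta\mathrm{KL}(\Pi_i^b\|\Pi_i^a)=\varphi(a)-\varphi(b)$, so $\varphi$ is nonincreasing. Apply \eqref{eq:drop} and sum over the $P$ clients. The inequalities of Pinsker and Jensen give
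\begin{equation}\label{eq:tv}
\E\,\mathrm{TV}\Big(\bigotimes_i\Pi_i^t,\ \bigotimes_i\Pi_i^{t_j}\Big)\le\sqrt{PD\,2^{-r}} .
\end{equation}

\smallskip\noindent
{\bf From the reference run to the intermediate run.} Call a run \emph{good} if its output is outside $\cS_t$ and every proposed answer minimizes $H^t$ within $\delta/2$. Given $\mathcal F_m$, the reference output is fixed and $t$ is uniform on at least $16$ leaves. So the output lies in $\cS_t$ with probability at most $1/16$. By \eqref{eq:regret} and Markov's inequality, the other condition fails with probability at most $2m2^{-r}/\delta\le1/16$.

Given $(t,\zeta)$, couple the two runs maximally at each round until they first differ. By \eqref{eq:tv}, they differ with overall probability at most $m\sqrt{PD2^{-r}}\le1/16$. So the intermediate run is good except with probability $3/16$.

\smallskip\noindent
{\bf From the intermediate run to the real run.} Condition on $t$, $\zeta$ and the types of the sampled groups. This fixes the whole intermediate run, and the other groups remain independent. Fix a sub-loop and a string $z$. The sampled groups contribute at most $2MmP/n\le\delta/8$ to $|H(z)-H^t(z)|$. By Hoeffding's inequality, the others contribute more than $\delta/8$ with probability at most $2\exp(-n\delta^2/(64M))$. A union bound over $m2^D$ pairs shows that $|H-H^t|\le\delta/4$ everywhere, in all sub-loops, except with probability $1/16$.

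If this holds and the intermediate run is good, all proposed answers are valid. The real run then equals the intermediate run and fails. Including the initial sampling event, the success probability is at most $5/16$. By averaging, this holds for some fixed $t$, $\zeta$ and population, and these fix the solver.
\end{proof}

\subsection{Proof of Proposition~\ref{pp:hard} for Bilevel Problems}
We first build an energy $\cE_t$ whose near-stationary points identify $t$, and then realize it as a hyper-objective. A plain chain would have an unbounded upper-level gradient as $\epsilon\to0$. To prevent this, we cut the chain into segments and switch off the fine links of all segments but the one in progress.

\medskip\noindent
{\bf The energy.} Let $s>0$ be small, and put $M=2$, $B:=\lfloor s^{-k-1/2}\rfloor$ and $T:=B^2$. Let $S$ be the least power of two with $S\ge12B\|\nabla\chi_1\|_\infty/c_0$. The tree has $B$ consecutive \emph{segments}. Each consists of $B$ branching levels with scale $\sigma_\ell=1$, followed by non-branching \emph{ramp} levels with scales $\sigma_\ell=2,4,\dots,S$. The last level of a segment is its \emph{register}. Thus
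\begin{equation}\label{eq:scales}
\sigma_\ell\le2\sigma_{\ell-1},\qquad N\le\sum_\ell\sigma_\ell\le CT\le Cs^{-2k-1}.
\end{equation}
By (F1), give each non-root node $u$ a unit vector $e_u$ in dimension $\cO(T)$, with $|\langle e_u,e_{u'}\rangle|\le1/10$ for distinct nodes of one level. The closed balls of radius $4/10$ around the vectors of one level are disjoint.

Let $X=(X_1,\dots,X_N)$ and $Z_\ell:=X_\ell/\sigma_\ell$. For $u$ at level $\ell$, write $u^-$ for its parent, $\chi_{j,u}:=\chi_j(Z_\ell-e_u)$ and $\theta_u:=\theta_{e_u}(Z_\ell)$. At the root put $\chi_{j,u}:=1$. Define
\[
\beta_0:=1,\qquad \beta_j:=\sum_{u\text{ in register }j}\chi_{1,u},\qquad \omega_j:=\beta_{j-1}\prod_{j'=j}^B(1-\beta_{j'})\qquad(1\le j\le B).
\]
On $[0,1]^B$, the vector $(\omega_j)_j$ is nonnegative, has sum $1-\beta_B\le1$, and is affine in each $\beta_{j'}$. Taking finite differences shows that
\begin{equation}\label{eq:gate}
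\text{every partial derivative of $(\omega_j)_j$ of order $b$ in $\beta$ has $\ell_1$ norm at most $2^b$.}
\end{equation}
Put $w_\ell:=\omega_j$ on the branching levels of segment $j$, and $w_\ell:=1$ on ramp levels. Let $u_\ell$ be the current node at level $\ell$, and set
\[
\cE_t(X):=\sum_{\ell=1}^N\sigma_\ell\big[V(Z_\ell)-w_\ell\,o_\ell\,\theta_{u_\ell}\big],\qquad o_\ell:=\chi_{2,u_\ell}+\chi_{1,u_{\ell-1}}(1-\chi_{2,u_\ell})\in[0,1].
\]
Since $V\ge V(0)$ and $0<\theta\le2$, we have $\cE_t(0)-\inf\cE_t\le CT$. Call level $\ell$ \emph{locked} if $\|Z_\ell-e_{u_\ell}\|\le1/10$. Level $0$ is always locked.

\begin{lemma}\label{lm:locked}
If $\|\nabla\cE_t(X)\|<c_0/2$, then level $N$ is locked.
\end{lemma}
\begin{proof}
A register $X_\ell$ occurs in its own term, in the $\omega_j$, and in the term of the next level, if there is one. Each $\omega_j$ multiplies a quantity of size at most $2B$. By \eqref{eq:gate},
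\begin{equation}\label{eq:register}
\big\|\nabla_{X_\ell}\cE_t-\nabla_{Z_\ell}[V(Z_\ell)-o_\ell\theta_{u_\ell}]\big\|\le(4B+2)\|\nabla\chi_1\|_\infty/S\le c_0/2 .
\end{equation}
Let $j\ge0$ be the largest index with $\beta_j>0$. Suppose $j\ge1$, and let $\ell$ be register $j$. Then $\|Z_\ell-e_u\|<1/5$ for some node $u$ of that level.

If $u\ne u_\ell$, then $o_\ell$ is locally independent of $Z_\ell$. The second gradient in \eqref{eq:register} is then a convex combination of $\nabla V$ and $\nabla W_{e_{u_\ell}}$. By \eqref{eq:link}, both have inner product at least $(0.8-0.1)/2>c_0$ with $e_u$. This contradicts the hypothesis. So $u=u_\ell$, and $o_\ell=1$ nearby. Lemma~\ref{lm:link}(ii) and \eqref{eq:register} show that level $\ell$ is locked. In particular $\beta_j=1$, which also holds when $j=0$.

Suppose $j<B$. Then $\omega_{j+1}=1$, and register $j+1$ is not locked. Let $\ell$ be the first level of segment $j+1$ that is not locked. Its predecessor is locked, so $o_\ell=1$ for all values of $Z_\ell$. Also $w_\ell=1$. If $\ell$ is not the register, then
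\[
\nabla_{X_\ell}\cE_t=\nabla W_{e_{u_\ell}}(Z_\ell)-\lambda\nabla\chi_1(Z_\ell-e_{u_\ell}),\qquad
\lambda=\frac{\sigma_{\ell+1}}{\sigma_\ell}w_{\ell+1}(1-\chi_{2,u_{\ell+1}})\theta_{u_{\ell+1}}\ge0 .
\]
This has norm at least $c_0$ by Lemma~\ref{lm:link}(ii). If $\ell$ is the register, the same lemma and \eqref{eq:register} give norm at least $c_0/2$. Both are contradictions, so $j=B$.
\end{proof}

\noindent
{\bf The client functions.} The lower variable has eight coordinates per level. A coordinate $a$ specifies a level $\ell$, a side (left or right), a switch (entry or exit), and one of the two pairs
\[
(A_{a,u},Q_{a,u})=\big(\chi_{2,u}\theta_u,\ \chi_{3,u}\big)\qquad\text{or}\qquad\big(\chi_{1,u^-}(1-\chi_{2,u})\theta_u,\ \chi_{3,u^-}\big).
\]
Let $U_a$ be the set of level-$\ell$ nodes that are children on that side, counting an only child as left. These nodes have distinct parents. So for $u,u'\in U_a$,
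\begin{equation}\label{eq:orth}
A_{a,u}Q_{a,u'}=\mathbf 1[u=u']\,A_{a,u}.
\end{equation}
Let $\iota_a=1$ for an entry switch and $\iota_a=-1$ for an exit switch, and let $\xi_{a,u}$ be the value of that switch at $u$. Put
\[
A_a^\xi:=\sum_{u\in U_a}(-1)^{\xi_{a,u}}A_{a,u},\qquad Q_a^\xi:=\sum_{u\in U_a}(-1)^{\xi_{a,u}}Q_{a,u},\qquad \lambda_\ell:=\min\big\{\sigma_\ell,\sqrt{\sigma_\ell/s}\big\}\ge1 .
\]
With $\ell$ the level of $a$, define
\[
\Gamma^\xi:=\sum_a\lambda_\ell\sigma_\ell\,Q_a^\xi\,\eta(Y_a/\sigma_\ell),\qquad
\Xi^\xi:=\sum_a\iota_aw_\ell\frac{\sigma_\ell^2}{\lambda_\ell}A_a^\xi\,\eta(Y_a/\sigma_\ell).
\]
For $x=sX$, $y=sY$ and a small constant $\gamma\in(0,1)$, let
\[
g_\xi:=\tfrac12\|y\|^2-\gamma s^{k+2}\,\Gamma^\xi,\qquad
f_\xi:=\gamma^2s^{2k+1}\sum_\ell\sigma_\ell V(Z_\ell)-\gamma s^{k+1}\,\Xi^\xi .
\]
These formulas do not involve $t$.

\begin{lemma}\label{lm:realize}
If $\gamma$ is small enough, every population with counter $t$ lies in $\cB_k$ with $(\mu,L,\Delta)=(1/2,2,1)$, and $\Phi(x)=\gamma^2s^{2k+1}\cE_t(x/s)$.
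\end{lemma}
\begin{proof}
{\bf Derivatives.} We differentiate in $(X,Y)$, up to order $k+2$, with constants independent of $\gamma$. The summands of $A_a^\xi$ have disjoint supports, as do those of $Q_a^\xi$. By Lemma~\ref{lm:link}(i) and \eqref{eq:scales}, the $i$th derivatives of $A_a^\xi$, $Q_a^\xi$ and $\eta(Y_a/\sigma_\ell)$ are $\cO(\sigma_\ell^{-i})$ for $i\ge0$. So (F2) gives
\begin{equation}\label{eq:Gamma}
\|\nabla\Gamma^\xi\|^2\le C\sum_\ell\lambda_\ell^2\le\frac Cs\sum_\ell\sigma_\ell\le Cs^{-2k-2},\qquad \|\nabla^i\Gamma^\xi\|\le C\quad(i\ge2).
\end{equation}

Write $\Xi^\xi=\Xi_0+\sum_{j=1}^B\omega_j\Xi_j$, where $\Xi_0$ collects the ramp levels and $\Xi_j$ the branching levels of segment $j$. Since $(\sigma_\ell/\lambda_\ell)^2\le1+s\sigma_\ell$ and $k\ge1$, (F2) gives
\[
\|\nabla\Xi_0\|^2\le C(B\log S+sT)\le Cs^{-2k},\qquad \|\nabla^i\Xi_0\|\le C\quad(i\ge2).
\]
Each other $\Xi_j$ has $8B$ bounded summands, so $\|\nabla^i\Xi_j\|\le C\max\{1,B^{1-i/2}\}$ for $i\ge0$.

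Fix a unit direction, and let $\partial$ denote differentiation along it. The $\beta_j$ depend on disjoint blocks. Hence $\sum_j|\partial^i\beta_j|\le C\sqrt B\,S^{-i}\le CB^{-i/2}$ for $i\ge1$. The chain rule and \eqref{eq:gate} give $\sum_j|\partial^i\omega_j|\le CB^{-i/2}$ for $i\ge0$. By the product rule, $|\partial^i\sum_j\omega_j\Xi_j|\le C\max\{1,B^{1-i/2}\}$. Since $\sqrt B\le s^{-k}$, we obtain
\begin{equation}\label{eq:Xi}
\|\nabla\Xi^\xi\|\le Cs^{-k},\qquad \|\nabla^i\Xi^\xi\|\le C\quad(i\ge2).
\end{equation}
The function $s^k\sum_\ell\sigma_\ell V(Z_\ell)$ also obeys \eqref{eq:Xi}, because $s^k\sqrt N\le Cs^{-1/2}$.

Passing to $(x,y)$ multiplies an $i$th derivative by $s^{-i}$. So the derivatives of $f_\xi$ of orders $1,\dots,k+1$ are at most $C\gamma$. By \eqref{eq:Gamma}, the same holds for the derivatives of $g_\xi-\frac12\|y\|^2$ of orders $1,\dots,k+2$. For small $\gamma$ this gives Assumptions~\ref{as:sc} and~\ref{as:smooth}. The first-order bound also gives $\|y^*\|\le C\gamma$ and $\|\nabla_yg_i(x,y^*(x))\|\le C\gamma$.

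\smallskip\noindent
{\bf The hyper-objective.} Let $\bar A_a$ and $\bar Q_a$ be the population averages. The point $Y_a^*=\gamma s^k\lambda_\ell\bar Q_a$ has $|Y_a^*|<\sigma_\ell$, where $\eta$ is linear. It is a critical point of $G(x,\cdot)$, and hence its minimizer. Therefore
\[
\Phi=\gamma^2s^{2k+1}\Big[\sum_\ell\sigma_\ell V(Z_\ell)-\sum_a\iota_aw_\ell\sigma_\ell\,\bar A_a\bar Q_a\Big].
\]
The average of $(-1)^{\xi_{a,u}}$ is $\pm1$ if the switch is frozen and $0$ otherwise. By \eqref{eq:orth}, $\bar A_a\bar Q_a$ is the sum of $A_{a,u}$ over the nodes $u\in U_a$ whose switch is frozen. The entry and exit terms of finished nodes cancel, and only the current nodes remain. So the bracket equals $\cE_t$. Finally, the initial gap is at most $C\gamma^2s^{2k+1}T\le1$.
\end{proof}

Choose $s$ by $\gamma^2s^{2k}c_0/4=\sqrt\epsilon$. Then $T=\Theta(s^{-2k-1})=\Theta(\epsilon^{-\alpha})$ and $d=\cO(T^2)$. By Lemmas~\ref{lm:locked} and~\ref{lm:realize}, every $\epsilon$-stationary point lies in $\cS_t:=\{x:\|Z_N-e_t\|\le1/10\}$. These sets are disjoint. \qed

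\subsection{Proof of Proposition~\ref{pp:hard} for Minimax Problems}\label{ap:minimax}
Maximizing over $y$ produces squares with only one sign. We use them to remove the links of finished nodes. A link is now opened by having all clients agree on one of $M$ directions.

Let $M:=\lceil\nu^{-2}\rceil$ and $N=T:=\lfloor s^{-2}\rfloor$, so that all levels branch. By (F1), choose unit vectors $e_{u,j}$, for non-root nodes $u$ and $j\in\mathbb Z_M$, in dimension $\cO(T)$. We require distinct vectors of one level to have inner product at most $1/M$ in absolute value. For $u$ at level $\ell$, put
\[
e_u^\xi:=e_{u,\xi_u^{\rm in}},\qquad \Lambda_u^\xi(X):=\chi_1\big(X_{\ell-1}-e^\xi_{u^-}\big)\,\theta_{e_u^\xi}(X_\ell),
\]
where the first factor is $1$ if $\ell=1$. A coordinate $a$ of the lower variable specifies a level and a side, and $U_a$ is defined as before. For $x=sX$ and $y=sY$, let
\begin{align*}
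Q_a^\xi&:=\sum_{u\in U_a}(-1)^{\xi_u^{\rm out}}\sqrt{\Lambda_u^\xi},\\
f_\xi=-g_\xi&:=s^2\Big[\frac{\gamma^2}2\Big(\sum_\ell V(X_\ell)-\sum_u\Lambda_u^\xi\Big)+\gamma\sum_aQ_a^\xi\,\eta(Y_a)-\frac12\|Y\|^2\Big].
\end{align*}
The functions $\Lambda_u^\xi$ for distinct $u\in U_a$ have disjoint supports, even across types. By Lemma~\ref{lm:link}(i) and (F2), the function $f_\xi+\frac12\|y\|^2$ has gradient at most $C\gamma s\sqrt T\le C\gamma$ and Hessian at most $C\gamma$ in $(x,y)$. For small $\gamma$, all conditions of $\cM$ other than the gap bound follow.

In the average $\bar Q_a$, the terms with an unfrozen exit switch cancel within each group. If $u$ is finished or current, the entry switches that occur in $\Lambda_u^\xi$ are frozen, so $\Lambda_u^\xi=\Lambda_u^\zeta$. Hence $\sum_a\bar Q_a^2=\sum_{u\text{ finished}}\Lambda_u^\zeta$. The maximizer is $Y_a^*=\gamma\bar Q_a\in(-1,1)$. Substituting it gives $\Phi(x)=\frac12\gamma^2s^2\cE(x/s)$, where
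\begin{equation}\label{eq:mm}
\cE=\sum_\ell\big[V(X_\ell)-\Lambda_{u_\ell}^\zeta\big]-\sum_{u\text{ untouched}}\bar\Lambda_u
\end{equation}
and $\bar\Lambda_u$ is the population average. At any point at most two nodes per level contribute. So the initial gap is at most $2\gamma^2s^2T\le1$.

For an untouched node, each value of $\xi_u^{\rm in}$ is held by exactly a $1/M$ fraction of the clients. Thus
\[
\bar\Lambda_u=\frac1M\sum_{j\in\mathbb Z_M}\lambda_j(X_{\ell-1})\,\theta_{e_{u,j}}(X_\ell),
\]
where $0\le\lambda_j\le1$ and $\|\nabla\lambda_j\|\le\|\nabla\chi_1\|_\infty$. By Lemma~\ref{lm:link}(iii), the last sum in \eqref{eq:mm} has gradient at most $(14+8\|\nabla\chi_1\|_\infty)\nu$ in each block. Fix $\nu$ so small that this is at most $c_0/2=\nu^{2/3}/48$, and then fix $\gamma$.

Suppose $\|X_\ell-e_{u_\ell}^\zeta\|>1/10$ for some $\ell$, and take the first such level. With $e=e^\zeta_{u_\ell}$, the $X_\ell$-gradient of the first sum in \eqref{eq:mm} is $\nabla W_e(X_\ell)-\lambda\nabla\chi_1(X_\ell-e)$ for some $\lambda\ge0$. By Lemma~\ref{lm:link}(ii), $\|\nabla\cE\|\ge c_0/2$.

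Choose $s$ by $\gamma^2sc_0/8=\sqrt\epsilon$. Then $T=\Theta(\epsilon^{-1})$ and $d=\cO(T^2)$. Every $\epsilon$-stationary point lies in $\cS_t:=\{x:\min_j\|X_N-e_{t,j}\|\le1/10\}$, and these sets are disjoint. \qed

\subsection{Proof of Theorem~\ref{th:lower} and Corollary~\ref{co:main}}
\begin{proof}
Use the family of Proposition~\ref{pp:hard}. Since $5/16<1/2$, Proposition~\ref{pp:counter} shows that a method solving the class has $mr>T-4$. We have $r\le C\log(2m(1+PD)/\delta)$ and $T=\Theta(\epsilon^{-\alpha})$, which proves the theorem.

For part (i) of the corollary, we may assume $m\le\epsilon^{-\alpha}$. Since $d=\cO(\epsilon^{-2\alpha})$, the logarithm is then $\cO(\log(1/\epsilon))$, and polynomially many clients suffice. For part (ii), take $m=1$ and $P=0$. Theorem~\ref{th:upper} gives the upper bounds in both parts.
\end{proof}

\end{document}
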